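\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\lmin}{\operatorname{eig}_{\min}}

\title{Multivariate Multinomial Logit Model with Unknown Baseline and Missing
Combinations: Sample Complexity of the Covariate Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many categorical outcomes are recorded, most combinations of categories never
appear in the sample, and some may be impossible. We study how many observations are
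needed to learn the covariate effects in the multivariate multinomial logit model when
the baseline weights of the combinations, and hence the missing ones, are unknown. We
show that a random baseline can hide the multiplication of all slopes by any
$\lambda>1$, as long as the total overlap between the subjects' outcome distributions
is small. Under an entropy condition, deleting combinations is enough to hide it. For
$K$ outcomes and a fixed number $p$ of continuous covariates, under regularity
conditions, the sample size needed to rule out the inflated slopes is of exact order
$K^{p/4}$. With $K$ covariates it can be exponential in $K$. We then prove two positive
results for standard Gaussian covariates, a well-conditioned slope matrix of full row
rank, and nondegenerate outcomes. If the outcomes are connected by their covariances
and an accurate pilot fit is available, a confidence set valid for every baseline
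shrinks to the half-line of inflated slopes with polynomially many observations. If the
baseline satisfies a local balance condition, which allows interactions of every order
and doubly exponentially many sets of missing combinations, then all slopes, including
their scale, can be estimated from polynomially many observations. These two results
bound the sample size and not the running time.
\end{abstract}

\section{Introduction}
Studies of comorbidity record several categorical outcomes for each patient and ask how
risk factors affect them. \citet{kim}, extending \citet{bel}, model such data by a
multivariate multinomial logit model whose ANOVA decomposition stops at pairs of
outcomes. They present robustness to absent outcome combinations as a main strength of
the model, and support it with a sufficient condition for estimability and a simulation
in which one of twelve combinations never occurs. With many outcomes, however, almost
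all combinations are absent from the data. The analyst cannot know which are impossible,
or whether the rest have the weights that a pairwise model assigns to them. Which
conclusions about the covariate effects survive this ignorance, and at what sample size?

Three lines of work bear on this question. For combinations that are absent by chance,
\citet{fienberg} characterize existence of the maximum likelihood estimate and
estimability. In truncated statistics, the allowed set is accessible through an oracle
\citep{daskalakis,fotakis} or belongs to a class of low complexity
\citep{kontonis,lee}. Semiparametric odds ratio models leave the baseline arbitrary
\citep{chen} and can remove it by conditioning on pairs of subjects
\citep{liang,ning}. The last approach is the closest to ours. It gives root-$n$
estimators when the outcome space is fixed, which suggests that an unknown baseline
costs little. We show that the cost can be exponential when the number of outcomes
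grows, and we locate its source.

Our first result holds at every point of the model. Let $\kappa$ be the average overlap
between the outcome distributions of two subjects. If all slopes are multiplied by
$\lambda>1$ and the baseline is drawn from a suitable distribution, the law of $n$
observations changes by at most $3n^2\kappa$ in total variation
(Theorem~\ref{thm:stable}). When the outcomes have enough entropy, it suffices to delete
combinations (Theorem~\ref{thm:delete}). In regular models with $K$ outcomes and $p$
fixed, the resulting threshold is $K^{p/4}$, and a matched-pairs method attains it
(Theorem~\ref{thm:threshold}). For Gaussian covariates and slopes of full row rank,
under nondegeneracy and connectivity conditions and given a good pilot fit, this
inflation is the only ambiguity left at polynomial sample sizes
(Theorem~\ref{thm:ray}). For the same designs and nondegenerate outcomes, the ambiguity
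disappears when the baseline is known to be locally balanced. All slopes can then be
estimated from polynomially many observations, although the baseline may have
exponentially many free parameters (Theorem~\ref{thm:poly}).

Several ingredients are known. Positive stable random effects attenuate regression
coefficients while preserving the form of a model \citep{hougaard,cardell}, and tail
restrictions on random effects can restore identification \citep{elbers}. There the
random effects are redrawn across subjects or clusters, whereas one baseline must serve
our whole sample. Lower bounds from random nuisance functions appear in
\citet{robinsritov} and \citet{robins}, and parameters that admit only one-sided
inference in \citet{donoho}. Integration by parts identifies slopes up to scale in
index models \citep{stoker}, and symmetry of cross derivatives is an identification
tool in demand analysis \citep{allen}. To our knowledge, the sample size bounds proved
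here are new.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:methods} gives the
constructions and states the theorems, and Section~\ref{sec:examples} applies them in
three scenarios. Section~\ref{sec:conclusion} discusses what remains open. The proofs
are in the appendices.

\section{Model}\label{sec:model}

We first write the model with a general baseline and then define the notion of
robustness. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm,
$\|\cdot\|_F$ the Frobenius norm, $\lmin$ the smallest eigenvalue, and
$\sigma(t)=1/(1+e^{-t})$.

\subsection{Multivariate Multinomial Model}
The outcome $Y$ takes values in $\mathcal Y=\prod_{k=1}^K\{1,\dots,J_k\}$ and the
covariate vector $X$ in $\R^p$. Let $T(y)\in\{0,1\}^D$ list the indicators of those
ANOVA terms whose coefficients may depend on $X$. For a slope matrix
$\Theta\in\R^{D\times p}$ and a nonzero \emph{baseline} $h:\mathcal Y\to[0,\infty)$, put
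\begin{equation}\label{eq:model}
P_{\Theta,h}(y\mid x)=h(y)\exp\{T(y)^T\Theta x-\Lambda(x)\},
\end{equation}
where $\Lambda$ normalizes. We call the entries of $\xi=\Theta x$ the \emph{fields}. In
the model of \citet{kim}, $T$ consists of the indicators $I(y_k=j)$ and
$I(y_k=j,y_\ell=j')$ for non-reference categories, the rows of $\Theta$ are their
slopes $\beta$ and $\delta$, and
\[
\log h(y)=\sum_k\alpha_{k,y_k}+\sum_{k<\ell}\psi_{k\ell,y_ky_\ell}.
\]
With $m(x)=E\{T(Y)\mid x\}$ and $\Sigma(x)=\Cov\{T(Y)\mid x\}$, differentiation gives
\begin{equation}\label{eq:deriv}
\nabla m(x)=\Sigma(x)\Theta,\qquad \nabla^2\Lambda(x)=\Theta^T\Sigma(x)\Theta .
\end{equation}

\subsection{Missing Combinations}
If only the combinations in a set $S$ can occur, $h$ is replaced by $h1_S$. Omitted
intercept terms of higher order also change only $h$. Neither affects the log odds ratio
\begin{equation}\label{eq:odds}
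\log\frac{P(y\mid x)P(y'\mid x')}{P(y'\mid x)P(y\mid x')}
=\{T(y)-T(y')\}^T\Theta(x-x')
\end{equation}
between possible combinations. Hence $\Theta$ is identifiable whenever the possible
values of $T(Y)$ and of $X$ affinely span $\R^D$ and $\R^p$. Our concern is the sample
size.

We observe $n$ independent pairs $(X_i,Y_i)$, and the law of $X$ does not depend on
$(\Theta,h)$. Fix $\nu\in(0,1)$. A confidence set $\mathcal C$ is \emph{honest} over a
class of baselines if $P_{\Theta,h}(\Theta\in\mathcal C)\ge1-\nu$ for every $\Theta$
and every $h$ in the class. We evaluate its size at a model $P_0=P_{\Theta_0,h_0}$,
whose quantities carry the subscript $0$. Write $z(y)=\Theta_0^TT(y)$ and define the
\emph{overlap}
\[
\omega(x,x')=\sum_y\sqrt{P_0(y\mid x)P_0(y\mid x')},\qquad \kappa=E\,\omega(X_1,X_2).
\]

\section{Methods}\label{sec:methods}

\subsection{Random Baselines}
The lower bounds come from one baseline, drawn at random and shared by all subjects.

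\begin{theorem}\label{thm:stable}
For every $P_0$ and $\lambda>1$ there is a random baseline $h$, with the same support
as $h_0$, such that for all $n$ and all $x_1,\dots,x_n$,
\begin{equation}\label{eq:tv}
\TV\Big(\bigotimes_{i=1}^nP_0(\cdot\mid x_i),\;
E_h\bigotimes_{i=1}^nP_{\lambda\Theta_0,h}(\cdot\mid x_i)\Big)
\le3\sum_{i\ne j}\omega(x_i,x_j).
\end{equation}
Consequently, every confidence set that is honest over all baselines satisfies
$P_0(\lambda\Theta_0\in\mathcal C)\ge1-\nu-3n^2\kappa$.
\end{theorem}

Thus, when $n^2\kappa$ is small, data with slopes $\lambda\Theta_0$ can pass for data
from $P_0$, even if the law of $X$ is known. Any estimator that is accurate under $P_0$
is attenuated by the factor $1/\lambda$ under some other baseline. The next result
obtains the same effect by deleting combinations, with all intercepts unchanged.

\begin{theorem}\label{thm:delete}
Let $\mathcal X\subset\R^p$. Suppose that $z$ takes at most $M$ values, and that
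$|x^Tz(y)|\le R$ and $P_0(y\mid x)\le e^{-H}$ for all $x\in\mathcal X$ and all $y$.
For every $\lambda>1$ there is a random set $S$ such that, with $h=h_01_S$, the left
side of \eqref{eq:tv} is at most
\[
3\sum_{i\ne j}\omega(x_i,x_j)+\varepsilon
+2n^2e^{4(\lambda-1)R-H}(2M^3/\varepsilon)^\lambda
\]
for all $n$, all $x_1,\dots,x_n\in\mathcal X$ and all $\varepsilon\in(0,1)$.
\end{theorem}

\subsection{Matched Pairs}
To see that Theorem~\ref{thm:stable} is sharp, consider the following conditions, where
$A\ge2$ is a constant and $\rho\ge1$ measures the information that $Y$ carries about $X$.
\begin{itemize}
\item[(C1)] $X$ has a density on $[0,1]^p$ with values in $[A^{-p},A^p]$.
\item[(C2)] The eigenvalues of $\Theta_0^T\Sigma_0(x)\Theta_0$ lie in $[\rho/A,A\rho]$
for all $x\in[-1,2]^p$.
\item[(C3)] $\rho=K$, and $\|z(y)\|_1\le AK$ and $P_0(y\mid x)\le e^{-K/A}$ for all $y$
and all $x\in[0,1]^p$.
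\end{itemize}
We apply the pairwise conditioning of \citet{liang} to nearby subjects. Divide
$[0,1]^p$ into $\lceil\sqrt\rho\,\rceil^p$ equal cubes, and pair the subjects in each
cube in order of their indices. Let $r$ be the number of pairs. For the $j$-th pair
$(i,i')$ put $G_j(\Theta)=\{T(Y_i)-T(Y_{i'})\}^T\Theta(X_i-X_{i'})$, and define
\[
U(\Theta)=\sum_{j=1}^rG_j(\Theta)\,\sigma\{-G_j(\Theta)\},\qquad
\mathcal C_1=\{\Theta:U(\Theta)^2\le r/\nu\}.
\]
Computing $U$ involves no sum over $\mathcal Y$.

\begin{theorem}\label{thm:threshold}
The set $\mathcal C_1$ is honest over all baselines. Suppose (C1) and (C2) hold, and let
$\lambda>1$ and $\varepsilon\in(0,1)$. There is a constant
$C=C(A,\lambda,\nu,\varepsilon)\ge1$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $n\le C^{-p}\rho^{p/4}$, every confidence set that is honest over all
baselines satisfies $P_0(\lambda\Theta_0\in\mathcal C)\ge1-\nu-\varepsilon$.
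\item If $n\ge C^p\rho^{p/4}$, then $P_0(\lambda\Theta_0\in\mathcal C_1)\le\varepsilon$.
\item If (C3) also holds, $\lambda<1+1/(4A^2)$ and
$K\ge K_0(p,A,\lambda,\varepsilon)$, then (i) holds for sets that are honest only over
the baselines $h_01_S$.
\end{enumerate}
\end{theorem}

\subsection{Moment Constraints}
We next ask whether an unknown baseline can hide anything other than inflation. Let
$L\ge\max(A,D,p)$, and consider these conditions.
\begin{itemize}
\item[(C4)] $X\sim N(0,I_p)$, $D\le p$, and the $D$ singular values of $\Theta_0$ lie
in $[1/A,A]$.
\item[(C5)] $E\lmin\Sigma_0(X)\ge1/L$.
\item[(C6)] The graph on $\{1,\dots,D\}$ that joins $a$ and $b$ when
$E\{\Sigma_0(X)_{ab}^2\}\ge1/L$ is connected.
\end{itemize}
Let $\tilde P$ be any pilot model of the form \eqref{eq:model} with
$\|\tilde\Theta\|\le L$, fixed or fitted on an independent sample. Let $\tilde m$ and
$\tilde\Sigma$ be its mean and covariance functions, and put
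$\eta=E_X\TV\{\tilde P(\cdot\mid X),P_0(\cdot\mid X)\}$. For $g$ equal to the constant
$1$ or to an entry of $\tilde\Sigma$, and with $T_i=T(Y_i)$, define
\[
\hat J_g=\frac1n\sum_iT_i\{g(X_i)X_i-\nabla g(X_i)\}^T,\qquad
\hat V=\frac1n\sum_i\{T_i-\tilde m(X_i)\}\{T_i-\tilde m(X_i)\}^T .
\]
Put $\tau=3L^3/\sqrt{\nu n}$. Let $\mathcal C_2$ be the convex set of all $\Theta$ with
$\|\Theta\|\le L$ such that
\begin{align}
\|\Theta^T\hat J_g-\hat J_g^T\Theta\|_F&\le2L\tau&&\text{for all such }g,\label{eq:sym}\\
(2t-\Theta u)^T\hat J_1u&\le t^T\hat Vt+3L^2\tau&&\text{for all }|u|\le1,\ |t|\le L.
\label{eq:ineq}
\end{align}

\begin{theorem}\label{thm:ray}
Let $X\sim N(0,I_p)$. Whatever the pilot, $P_{\Theta,h}(\Theta\in\mathcal C_2)\ge1-\nu$
for every baseline $h$ and every $\|\Theta\|\le L$. Moreover, there is an absolute
constant $c$ such that the following holds under (C4)--(C6) if $\eta\le L^{-c}$. With
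$P_0$-probability at least $1-\nu$, every $\Theta\in\mathcal C_2$ satisfies
\[
\|\Theta-\lambda\Theta_0\|_F\le\frac{L^c}{\sqrt{\nu n}}\qquad\text{for some }
\lambda\ge1-L^c\Big(\eta+\frac1{\sqrt{\nu n}}\Big).
\]
\end{theorem}

Up to these errors, the zeros, signs and ratios of the slopes, and lower bounds on
their sizes, can therefore be certified with a guarantee that holds for every baseline.

\subsection{Minimum Distance Estimation}
The baselines of Theorem~\ref{thm:stable} have heavy-tailed weights. The following
local balance condition removes the obstruction.
\begin{itemize}
\item[(C7)] Each $a\in\{1,\dots,D\}$ lies in a set $B_a$ of at most $A$ indices with
this property: for every $\xi\in\R^D$ that vanishes on $B_a$, the law proportional to
$h_0(y)e^{\xi^TT(y)}$ gives the event $T_a=1$ a probability in $[1/A,1-1/A]$.
\end{itemize}
The sets $B_a$ are unknown. For two laws of $(X,Y)$, let
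\[
d(P,P')=\sup\big|E_P\{T_b(Y)f(\Pi X)\}-E_{P'}\{T_b(Y)f(\Pi X)\}\big|.
\]
The supremum is over indices $b$, matrices $\Pi$ with $\lfloor4A\rfloor+1$ rows and
$\|\Pi\|\le1$, and $1$-Lipschitz functions $f$ bounded by $1$. Among the models that
satisfy (C4), (C5) and (C7), choose one whose $d$-distance to the empirical law is
within $1/n$ of the infimum, and let $\hat\Theta$ be its slope matrix. Choosing from a
countable dense subfamily makes $\hat\Theta$ measurable.

\begin{theorem}\label{thm:poly}
There is a constant $c=c(A)$ such that, for every $\varepsilon\in(0,1)$, every
$n\ge\{L/(\varepsilon\nu)\}^c$ and every $P_0$ satisfying (C4), (C5) and (C7),
\[
P_0\big(\|\hat\Theta-\Theta_0\|_F\le\varepsilon\big)\ge1-\nu .
\]
\end{theorem}

No pilot or connectivity is needed. The proof shows that, along a direction that moves
a single field, an averaged response curve is a mixture of logistic curves with bounded
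shifts. Its analytic continuation is periodic in the imaginary direction, and the
period reveals the scale of the slope.

Theorems~\ref{thm:stable} and~\ref{thm:delete} are proved in Appendix~\ref{app:lower},
Theorem~\ref{thm:threshold} in Appendix~\ref{app:threshold}, and
Theorems~\ref{thm:ray} and~\ref{thm:poly} in Appendix~\ref{app:poly}.

\section{Examples}\label{sec:examples}
In this section the outcomes are binary and coded as $y\in\{0,1\}^K$, and $T(y)=y$.

\paragraph*{Scenario 1 (Many Outcomes, Few Covariates)}~\\
Let $X$ be uniform on $[0,1]^p$ with $p$ fixed, and let the outcomes be conditionally
independent with logits $\alpha_k+\beta_k^Tx$. Suppose that the coefficients are bounded
and that $\lmin(K^{-1}\sum_k\beta_k\beta_k^T)$ is bounded away from zero. The matrix in
(C2) is $\sum_k\sigma'(\alpha_k+\beta_k^Tx)\beta_k\beta_k^T$, so (C1)--(C3) hold and the
threshold is $K^{p/4}$. If instead $p$ grows and each covariate acts with unit slope on
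its own $K/p$ outcomes, then (C1) and (C2) hold with $\rho=K/p$. The threshold for
arbitrary baselines is then $(K/p)^{p/4}e^{O(p)}$.

\paragraph*{Scenario 2 (Positively Associated Outcomes)}~\\
Let $p=K$, assume (C4), and let
$\log h_0(y)=\sum_k\alpha_ky_k+\sum_{k<\ell}\psi_{k\ell}y_ky_\ell$. Suppose that
$\psi_{k\ell}=\psi_{\ell k}\ge0$, that $|\alpha_k|+\sum_{\ell\ne k}\psi_{k\ell}\le A$,
and that the pairs with $\psi_{k\ell}\ge1/A$ form a connected graph.

\paragraph*{Scenario 3 (Unknown Interactions and Missing Combinations)}~\\
Let $p=K\ge3$, assume (C4), and let $h_0=h_+1_S$. Here $h_+$ is any positive function
whose logarithm changes by at most $A$ when one outcome changes, so interactions of
every order are allowed. The set $S$ is of one of two kinds. Either no two missing
combinations differ in exactly one outcome, or $S$ forbids $y_k=y_\ell=1$ along the
edges of an unknown graph of degree at most $A$. The first kind alone includes at least
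$2^{2^{K-1}}$ sets, since any collection of combinations with even sum may be missing.

\begin{prop}\label{prop:examples}
The following hold with positive constants $c$ and $C$ that depend only on $A$.
\begin{enumerate}[label=(\roman*)]
\item In Scenario 3, (C5) holds with $L=CK^2$, and (C7) holds with $C$ in place of $A$.
\item In Scenario 2, (C5) and (C6) hold with $L=CK^2$, and $\kappa\le2e^{-cK}$.
\item In Scenario 2, let $\lambda>1$ and append at least $C\lambda K$ independent fair
binary outcomes that do not enter $T$. Then every set that is honest over the baselines
$h_01_S$ satisfies $P_0(\lambda\Theta_0\in\mathcal C)\ge1-\nu-Cn^2e^{-cK}$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:examples}. In Scenario 3, Theorem~\ref{thm:poly}
therefore estimates all slopes to accuracy $\varepsilon$ from a sample of size
polynomial in $K/\varepsilon$.

In Scenario 2, a pilot of any inverse polynomial accuracy is available from polynomially
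many observations. Indeed, a grid of inverse polynomial mesh on the bounded parameter
set has $\exp\{O(K^2\log K)\}$ points, and minimum distance selection applies to it
\citep[Theorem~6.3]{devroye}. So there are constants $C'$ and $c'>0$ such that, for
$K^{C'}\le n\le e^{c'K}$, the set $\mathcal C_2$ lies within $o(1)$ of the half-line
$\{\lambda\Theta_0:\lambda\ge1\}$ with probability at least $1-\nu-o(1)$. In the same
range, every set that is honest over all baselines contains each given point of that
half-line with probability at least $1-\nu-o(1)$. In this sense the half-line is exactly
what the data leave undetermined.

\section{Conclusion}\label{sec:conclusion}
An unknown baseline leaves the odds ratios \eqref{eq:odds} intact, but with many
outcomes it can make an upper bound on the covariate effects very expensive. The cost is
of order $K^{p/4}$ in regular models with $p$ fixed, and at least exponential in
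Scenario~2. Under the conditions of Theorem~\ref{thm:ray}, the signs, zeros and relative
sizes of the effects remain accessible at polynomial sample sizes. Under those of
Theorem~\ref{thm:poly}, their absolute sizes do as well.

The results have limits. The sets in Theorem~\ref{thm:delete} may delete nearly all
combinations, so they do not conflict with the simulation of \citet{kim}, in which one
combination is missing. The positive results need Gaussian covariates and $D\le p$. The
exponent $c(A)$ in Theorem~\ref{thm:poly} is large, and we give no efficient algorithm
for $\hat\Theta$. Finding one, and finding the exact exponential rate in Scenario~2,
remain open.

\appendix

\section{Proof of the Lower Bounds}\label{app:lower}
Both proofs use only that $P_0(y\mid x)\propto h_0(y)e^{x^Tz(y)}$ for some function $z$,
and that the alternative has $\lambda z$ in place of $z$. Restrict $\mathcal Y$ to the
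support of $h_0$ and normalize $\sum_yh_0(y)=1$. Call the level sets of $z$
\emph{cells}. For a cell $c$, put $h_c=\sum_{y\in c}h_0(y)$ and
$p_{ic}=P_0(c\mid x_i)>0$.

\paragraph*{Proof of Theorem \ref{thm:stable}}~\\
Let $\gamma=1/\lambda$, and let the $W_c$ be independent positive stable variables with
$Ee^{-uW_c}=e^{-u^\gamma}$. Define
\[
h(y)=h_0(y)\,h_c^{\lambda-1}W_c\qquad(y\in c).
\]
Under both models, the law of $Y_i$ given its cell $c$ is $h_0(y)/h_c$. It therefore
suffices to compare the laws of the cells, and
$\omega(x_i,x_j)=\sum_c\sqrt{p_{ic}p_{jc}}$. Under $(\lambda\Theta_0,h)$, subject $i$
falls in cell $c$ with probability $W_cp_{ic}^\lambda/\sum_bW_bp_{ib}^\lambda$.

Let $c_1,\dots,c_n$ be distinct cells. Use $1/s=\int_0^\infty e^{-ts}dt$ for each
denominator, and $E(W_ce^{-uW_c})=\gamma u^{\gamma-1}e^{-u^\gamma}$. The mixture
probability of $(c_1,\dots,c_n)$ is then
\[
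\bar P(c_1,\dots,c_n)=\int_{(0,\infty)^n}\prod_i
\big(\gamma p_{ic_i}^\lambda u_{c_i}^{\gamma-1}\big)
\exp\Big(-\sum_cu_c^\gamma\Big)dt,\qquad u_c=\sum_jt_jp_{jc}^\lambda .
\]
Subadditivity of $u\mapsto u^\gamma$ gives $\sum_cu_c^\gamma\le\sum_jt_j^\gamma$.
Substitute $e_i=t_i^\gamma$ and write $u_{c_i}=t_ip_{ic_i}^\lambda(1+r_i)$, where
\[
r_i=\sum_{j\ne i}r_{ij}^\lambda,\qquad r_{ij}=\frac{e_jp_{jc_i}}{e_ip_{ic_i}} .
\]
With $e_1,\dots,e_n$ independent standard exponential variables, this yields
\[
\bar P(c_1,\dots,c_n)\ge\Big(\prod_ip_{ic_i}\Big)E\prod_i(1+r_i)^{\gamma-1}.
\]
Now $\prod_i(1+r_i)^{\gamma-1}\ge1-\sum_i\min(1,r_i)\ge1-\sum_{i\ne j}\sqrt{r_{ij}}$,
and $E\sqrt{e_j/e_i}=\pi/2$. Total variation is the sum of the positive parts of
$\prod_ip_{ic_i}-\bar P$. Separating the tuples with a repeated cell, it is at most
\[
\sum_{i<j}\sum_cp_{ic}p_{jc}+\frac\pi2\sum_{i\ne j}\sum_c\sqrt{p_{ic}p_{jc}}
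\le3\sum_{i\ne j}\omega(x_i,x_j).
\]
This proves \eqref{eq:tv}. The law of $h$ does not depend on the covariates, so an
honest set contains $\lambda\Theta_0$ with probability at least $1-\nu$ under the
mixture. Averaging \eqref{eq:tv} over the covariates gives the last claim. \qed

\paragraph*{Proof of Theorem \ref{thm:delete}}~\\
Given the $W_c$, put $q(y)=h_c^{\lambda-1}W_c/\max_bW_b\in(0,1]$ for $y\in c$. Then
$h_0q$ is proportional to the baseline above. Include each $y$ in $S$ independently with
probability $q(y)$, and replace $S$ by $\mathcal Y$ if it is empty. Define
\[
a_i(y)=P_0(y\mid x_i)e^{(\lambda-1)x_i^Tz(y)},\qquad Z_i=\sum_yq(y)a_i(y),\qquad
\mu=\max_{i,y}a_i(y)/Z_i .
\]
With slopes $\lambda\Theta_0$, the baseline $h_0q$ gives $Y_i$ the law $qa_i/Z_i$. The
baseline $h_01_S$ gives it the law $1_Sa_i/Z_i(S)$, where $Z_i(S)=\sum_{y\in S}a_i(y)$.

Fix the $W_c$, and let $y_1,\dots,y_n$ be distinct. Given that they all lie in $S$, the
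mean of $Z_i(S)$ is at most $Z_i(1+n\mu)$. By Jensen's inequality, their probability
averaged over $S$ is at least
\[
\prod_i\frac{q(y_i)a_i(y_i)}{Z_i(1+n\mu)}\ge(1-n^2\mu)\prod_i\frac{q(y_i)a_i(y_i)}{Z_i}.
\]
Under $h_0q$, a repeated outcome has probability at most $n^2\mu/2$. Replacing $h_0q$ by
$h_01_S$ thus costs at most $2n^2\mu$ in total variation.

It remains to bound $\mu$. We have $a_i(y)\le e^{(\lambda-1)R-H}$. Some cell has
$p_{ic}\ge1/M$, and hence $h_c\ge e^{-2R}/M$. That cell gives
$Z_i\ge M^{-\lambda}e^{-3(\lambda-1)R}\min_bW_b/\max_bW_b$. For $b\ne c$, the case $n=1$
of the preceding proof, applied to two cells, shows that
\[
P(W_b\le tW_c)\le2E\frac{tW_c}{W_b+tW_c}=\frac{2t^\gamma}{1+t^\gamma}.
\]
By a union bound, $\min_bW_b/\max_bW_b\ge\{\varepsilon/(2M^2)\}^\lambda$ with
probability at least $1-\varepsilon$. On that event,
$\mu\le e^{4(\lambda-1)R-H}(2M^3/\varepsilon)^\lambda$. Combining this with
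Theorem~\ref{thm:stable} completes the proof. \qed

\section{Proof of the Threshold}\label{app:threshold}

\paragraph*{Honesty of $\mathcal C_1$}~\\
Condition on the covariates and on the unordered outcomes of each pair. By
\eqref{eq:odds}, under $P_{\Theta,h}$ the $G_j(\Theta)$ are independent and equal
$\pm s_j$ with probabilities $\sigma(\pm s_j)$, where $s_j=|G_j(\Theta)|$. Each term of
$U(\Theta)$ then has mean zero and variance $s_j^2\sigma(s_j)\sigma(-s_j)\le1$.
Chebyshev's inequality gives the coverage.

\paragraph*{Proof of Theorem \ref{thm:threshold} (i)}~\\
By \eqref{eq:deriv} and (C2),
\[
\omega(x,x')=\exp\Big\{\Lambda_0\Big(\frac{x+x'}2\Big)
-\frac{\Lambda_0(x)+\Lambda_0(x')}2\Big\}\le e^{-\rho|x-x'|^2/(8A)} .
\]
So $\kappa\le A^p(8\pi A/\rho)^{p/2}$ by (C1), and Theorem~\ref{thm:stable} applies. \qed

\paragraph*{Proof of Theorem \ref{thm:threshold} (ii)}~\\
The constants $C_1,C_2,C_3$ below depend only on $A,\lambda,\nu,\varepsilon$. Condition
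on the cube of every subject, so that the pairs are fixed and independent. For one pair,
write $v=X-X'$ and $G=G_j(\Theta_0)=v^T\{z(Y)-z(Y')\}$. Then $\rho|v|^2\le p$.

The density of $(X,X')$ is at least $A^{-4p}$ times the uniform one, so
$E(\rho|v|^2)\ge A^{-4p}/24$. By (C2),
$EG^2\ge E\Var(G\mid X,X')\ge A^{-4p-1}/12$. For $s=\pm1$, Taylor's formula gives
\[
\log E(e^{sG}\mid X,X')=\Lambda_0(X+sv)-\Lambda_0(X)+\Lambda_0(X'-sv)-\Lambda_0(X')
\le2A\rho|v|^2 .
\]
Hence $Ee^{|G|}\le2e^{2Ap}$ and $E\{G^2I(|G|>u)\}\le6e^{2Ap-u/2}$. For a large enough
$C_1$, it follows that $E\{G^2I(|G|\le C_1p)\}\ge A^{-4p-1}/24$.

The pair contributes $\lambda G\sigma(-\lambda G)$ to $U(\lambda\Theta_0)$. Given
$|G|=s$, this has mean
\[
-\lambda s\{\sigma(\lambda s)-\sigma(s)\}\le-\tfrac14\lambda(\lambda-1)s^2e^{-\lambda s}.
\]
Each term of $U(\lambda\Theta_0)$ therefore has mean at most $-C_2^{-p}$ and variance at
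most $C_2^p$. By Chebyshev's inequality, $\lambda\Theta_0\in\mathcal C_1$ has conditional
probability at most $\varepsilon/2$ once $r\ge r_0=\lceil C_3^p\rceil$.

Split the sample into $r_0$ batches of size $n'=\lfloor n/r_0\rfloor$. There are at most
$(4\rho)^{p/2}$ cubes. The chance that a batch occupies distinct cubes is largest when
the cubes are equally likely, so it is at most
$\exp[-n'(n'-1)/\{2(4\rho)^{p/2}\}]$. Our pairing has maximum size, so $r\ge r_0$ if
every batch has two subjects in one cube. For $n\ge C^p\rho^{p/4}$ with $C$ large, this
fails with probability at most $\varepsilon/2$. \qed

\paragraph*{Proof of Theorem \ref{thm:threshold} (iii)}~\\
Round each coordinate of $z$ toward zero to a multiple of $K^{-p}$. For either slope
and any baseline, this changes every conditional probability by a factor within
$\exp(\pm2\lambda pK^{-p})$. Since $n\le K^{p/4}$, the laws of the sample change by
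$o(1)$ in total variation as $K\to\infty$, and $\kappa$ changes by a factor $1+o(1)$.
Apply Theorem~\ref{thm:delete} to the rounded function, with $\varepsilon/3$ in place of
$\varepsilon$, $M\le(2AK^{p+1}+1)^p$, $R=AK$ and $H=K/A-o(1)$. Its last term tends to
zero because $4(\lambda-1)A<1/A$. The mean of its first term is at most $\varepsilon/3$
for $C$ large, as in (i). \qed

\section{Proof of the Polynomial Bounds}\label{app:poly}
We write $u\lesssim v$ for $u\le L^cv$. The constant $c$ is absolute in
Lemma~\ref{lem:freeze} and in the proof of Theorem~\ref{thm:ray}, and depends only on
$A$ in the proof of Theorem~\ref{thm:poly}. Let $\Theta_0^+$ be the pseudoinverse, so
that $\Theta_0\Theta_0^+=I_D$ under (C4). Let $e_a$ be the $a$-th coordinate vector, and
put $w_a=\Theta_0^+e_a$ and $\ell(x)=\lmin\Sigma_0(x)$. For
$\Delta\in\R^{D\times p}$, define $N=\Delta\Theta_0^+$ and
\[
F_\Delta=\Delta^T\Sigma_0\Theta_0-\Theta_0^T\Sigma_0\Delta,\qquad
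\Gamma=-(\Theta_0^+)^TF_\Delta\Theta_0^+=\Sigma_0N-N^T\Sigma_0 .
\]
These are functions of $x$. The map $\Delta\mapsto F_\Delta$ is linear and
$F_{\Theta_0}=0$. Let $v_a$ be the $a$-th column of $N$ with its diagonal entry set to
zero.

\begin{lemma}\label{lem:freeze}
Assume (C4) and (C5). Fix $x$ and $a$, and let $\zeta=\logit P_0(T_a=1\mid x)$. There is
a vector polynomial $Q$ of degree at most two, with coefficients $\lesssim\|N\|$, such
that
\[
\Gamma(x+tw_a)e_a=Q\{\sigma(t+\zeta)\}\quad(t\in\R),\qquad
v_a^T\{Q(0)+Q(1)\}\ge\ell(x)|v_a|^2 .
\]
\end{lemma}

\begin{proof}
By (C5), $T_a$ is not constant on the support of $h_0$, so $\zeta$ is finite. Moving to
$x+tw_a$ multiplies the weight of $y$ by $e^{tT_a(y)}$. The law of $Y$ given $T_a$ is
unchanged, and the probability of $T_a=1$ becomes $\pi=\sigma(t+\zeta)$. Let $\Sigma^j$
be the covariance of $T$ given $T_a=j$, and let $f$ be the difference of the two
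conditional means. Then
\[
\Sigma_0(x+tw_a)=(1-\pi)\Sigma^0+\pi\Sigma^1+\pi(1-\pi)ff^T,
\]
which defines $Q$. As $\Sigma^je_a=0$, we have $Q(j)=\Sigma^jv_a$ for $j=0,1$. Hence
\[
v_a^T\{Q(0)+Q(1)\}\ge E\{\Var(v_a^TT\mid T_a,x)\mid x\}
=\min_s\Var(v_a^TT-sT_a\mid x)\ge\ell(x)|v_a|^2 .\qedhere
\]
\end{proof}

For every model \eqref{eq:model} and every bounded $g$ with bounded gradient, Gaussian
integration by parts and \eqref{eq:deriv} give
\begin{equation}\label{eq:stein}
J_g:=E\big[T(Y)\{g(X)X-\nabla g(X)\}^T\big]=E(g\nabla m)=E(g\Sigma)\Theta .
\end{equation}

\paragraph*{Proof of Theorem \ref{thm:ray}}~\\
\emph{Step 1: coverage.} Third central moments of indicators are at most one in absolute
value, so the functions $g$ satisfy $|g|\le1$ and $|\nabla g|\le L^{3/2}$. Let
$V=E\hat V$. Under any model,
\[
\sum_gE\|\hat J_g-J_g\|_F^2+E\|\hat V-V\|_F^2\le(2L^2\cdot4L^4+L^2)/n\le9L^6/n .
\]
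So the event $\mathcal E$ that all these errors are at most $\tau$ has probability at
least $1-\nu$. By \eqref{eq:stein}, $\Theta^TJ_g$ is symmetric. With
$\bar\Sigma=E\Sigma(X)$, we have $V=\bar\Sigma+E\{(m-\tilde m)(m-\tilde m)^T\}$, and so
\[
(2t-\Theta u)^TJ_1u=(2t-\Theta u)^T\bar\Sigma\Theta u\le t^T\bar\Sigma t\le t^TVt .
\]
Thus the true $\Theta$ satisfies \eqref{eq:sym} and \eqref{eq:ineq} on $\mathcal E$.

\emph{Step 2: symmetry determines the direction.} Put
$\phi=(E\|F_\Delta(X)\|_F^2)^{1/2}$. We claim that for every $\Delta$,
\begin{equation}\label{eq:gap}
\min_\lambda\|\Delta-\lambda\Theta_0\|_F\lesssim\phi .
\end{equation}
Write $\Delta=N\Theta_0+\Delta_\perp$ with
$\Delta_\perp=\Delta(I_p-\Theta_0^+\Theta_0)$. Since
$(\Theta_0^+)^TF_\Delta(I_p-\Theta_0^+\Theta_0)=-\Sigma_0\Delta_\perp$, condition (C5)
gives $\|\Delta_\perp\|_F\lesssim\phi$.

Next apply Lemma~\ref{lem:freeze}. For $t\in[0,1]$ we have
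$\sigma'(t+\zeta)\ge\Sigma_0(x)_{aa}/e\ge\ell(x)/3$. The three points
$\sigma(j/L+\zeta)$, $j=0,1,2$, are therefore at least $\ell(x)/(3L)$ apart. Bounding
$Q(0)$ and $Q(1)$ by Lagrange interpolation at these points gives
\[
\ell(x)^3|v_a|\le18L^2\sum_{j=0}^2\|\Gamma(x+jw_a/L)\|_F .
\]
The shifts have length at most $2$, and the Cauchy--Schwarz inequality gives
$Ef(X+u)\le e^{|u|^2/2}\{Ef(X)^2\}^{1/2}$. As $E\ell(X)^3\ge L^{-3}$, we obtain
$|v_a|\lesssim\phi$. So the off-diagonal part $N_o$ of $N$ has norm $\lesssim\phi$.
Finally,
\[
\Gamma_{ab}=(\Sigma_0)_{ab}(N_{bb}-N_{aa})+(\Sigma_0N_o-N_o^T\Sigma_0)_{ab}.
\]
Hence $|N_{aa}-N_{bb}|\lesssim\phi$ along each edge of the graph in (C6). Summing along
paths gives $\|N-N_{11}I_D\|_F\lesssim\phi$, and \eqref{eq:gap} follows.

\emph{Step 3: contraction.} Work under $P_0$ on $\mathcal E$. Write
$\Theta\in\mathcal C_2$ as $\lambda\Theta_0+\Delta$, with $\Delta$ orthogonal to
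$\Theta_0$ in the Frobenius inner product. By \eqref{eq:sym} and \eqref{eq:stein},
\[
\|E(gF_\Delta)\|_F=\|\Theta^TJ_g-J_g^T\Theta\|_F\le4L\tau .
\]
Let $\tilde F_\Delta$ be $F_\Delta$ with $\tilde\Sigma$ in place of $\Sigma_0$. It is a
sum of the functions $g$ times constant matrices of norm $\lesssim\|\Delta\|_F$, so
$|E\langle F_\Delta,\tilde F_\Delta\rangle|\lesssim\tau\|\Delta\|_F$. Each entry of
$\tilde\Sigma(x)-\Sigma_0(x)$ is at most three times the total variation distance at $x$
in absolute value, so
$|E\langle F_\Delta,F_\Delta-\tilde F_\Delta\rangle|\lesssim\eta\|\Delta\|_F^2$. With
\eqref{eq:gap},
\[
\|\Delta\|_F^2\lesssim\phi^2\lesssim\tau\|\Delta\|_F+\eta\|\Delta\|_F^2 .
\]
If $\eta\le L^{-c}$ with $c$ large, this gives $\|\Delta\|_F\lesssim\tau$.

For the scale, let $u$ be a leading right singular vector of $\Theta_0$ and
$t=\Theta_0u$. Then $J_1u=\bar\Sigma_0t$, $q=t^T\bar\Sigma_0t\ge L^{-3}$, and
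$t^TVt\le q+L^3\eta$. Inequality \eqref{eq:ineq} yields
\[
(1-\lambda)q\le(\Delta u)^T\bar\Sigma_0t+L^3\eta+6L^2\tau\lesssim\tau+\eta ,
\]
which is the stated bound on $\lambda$. \qed

\paragraph*{Proof of Theorem \ref{thm:poly}}~\\
\emph{Step 1: reduction to two nearby models.} Let $k=\lfloor4A\rfloor+1$ and
$\delta\in(0,1)$, and let $P_n$ be the empirical law. Observations with $|X|^2>p/\delta$
contribute at most $2\delta$ to $Ed(P_n,P_0)$. On the remaining ball, discretizing $\Pi$
and the Lipschitz function $f$ of $k$ variables gives a uniform $\delta$-net of
log-cardinality $\lesssim\delta^{-2k}$. By Hoeffding's inequality,
$Ed(P_n,P_0)\lesssim\delta+\delta^{-k}n^{-1/2}$. Take $\delta=n^{-1/(2k+2)}$. With
probability at least $1-\nu$, the fitted model $P_1=P_{\Theta_1,h_1}$ then satisfies
\[
d_*:=d(P_0,P_1)\lesssim\nu^{-1}n^{-1/(2k+2)} .
\]
Call a quantity \emph{small} if its norm is at most $L^cd_*^{1/c}$ for some $c=c(A)$. It
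suffices to show that $\Theta_1-\Theta_0$ is small for any two models satisfying (C4),
(C5) and (C7). We may assume that $d_*$ is below any fixed negative power of $L$, since
the claim is otherwise trivial.

Let $g$ be a function of at most $4A$ linear forms of norm $\lesssim1$, with $g$ and its
first two derivatives bounded by $b_g$. Apply the definition of $d$ to $g$, and to the
entries of \eqref{eq:stein} with the factor $X$ clipped at $\pm d_*^{-1/2}$. This gives
\begin{equation}\label{eq:transfer}
|E\{g(m_0-m_1)\}|+\|E\{g(\nabla m_0-\nabla m_1)\}\|_F\lesssim b_g\sqrt{d_*}.
\end{equation}
With $g=1$, we see that $\bar\Sigma_0\Theta_0-\bar\Sigma_1\Theta_1$ is small. Multiply
by $I_p-\Theta_0^+\Theta_0$ and use $\lmin\bar\Sigma_1\ge1/L$. It follows that
$\Theta_1-N\Theta_0$ is small, where from now on $\Delta=\Theta_1$ and
$N=\Theta_1\Theta_0^+$.

\emph{Step 2: fixing a block of fields.} Fix $a$, and let $B$ be the union of the sets
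$B_a$ of the two models, so that $|B|\le2A$. Let $W$ have the columns $w_b$, $b\in B$.
Put $\xi=(\Theta_0X)_B$ and $X^\circ=X-W\xi$, so that $\Theta_0X^\circ$ vanishes on $B$.
Given $X^\circ$, the vector $\xi$ is Gaussian with precision $W^TW$, whose eigenvalues
lie in $[A^{-2},A^2]$, and with mean $\mu=-(W^TW)^{-1}W^TX^\circ$. Write this conditional
density as $\varphi(\xi-\mu)$.

Both $\xi$ and $\mu$ are linear in $X$, with norms bounded in terms of $A$. Choose
$R=C(A)\sqrt{\log L}$ so that $|\mu|\le R$ and $\|\xi\|_1\le R$ hold together with
probability at least $1-1/(2L)$. Let $\chi=\chi(\mu)\in[0,1]$ be a smooth cutoff equal to
$1$ for $|\mu|\le R$ and to $0$ for $|\mu|\ge R+1$. The ratio
$P_0(y\mid X^\circ)/P_0(y\mid X)$ is at least $e^{-\|\xi\|_1}$, so
$\ell(X^\circ)\ge e^{-\|\xi\|_1}\ell(X)$. Since $\ell\le1$, condition (C5) gives
\begin{equation}\label{eq:mass}
E\chi\ge1/2,\qquad E\{\chi\,\ell(X^\circ)\}\ge e^{-R}/(2L).
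\end{equation}

For a function $F$ of $x$, put $[F](t)=E\{\chi F(X^\circ+tw_a)\}$. Let $\varphi_\delta$
be a fixed smooth probability density on $\R^{B}$, rescaled to the ball of radius
$\delta\le1$. For $|t|\le1$, set
\[
g=\chi(\mu)\,\varphi_\delta(\xi-te_a)/\varphi(\xi-\mu).
\]
This is a function of at most $4A$ linear forms, and $b_g\lesssim\delta^{-2A-2}$ because
$R^2=O(\log L)$. Conditioning on $X^\circ$ shows that $E(gF)-[F](t)$ has norm
$\lesssim\delta$ whenever $F$ has Lipschitz constant $\lesssim1$. This covers
$m_0,m_1,\nabla m_0$ and $\nabla m_1$. Optimizing $\delta$ in \eqref{eq:transfer}, we
conclude that
\begin{equation}\label{eq:line}
[m_0-m_1](t)\quad\text{and}\quad[\nabla m_0-\nabla m_1](t)\quad
\text{are small, uniformly in }t\in[-1,1].
\end{equation}

\emph{Step 3: analytic continuation.} Let $t_0=2A^2(1+\log A)+1$ and
\[
\Omega=\{t\in\mathbb C:|\operatorname{Im}t|<1/(2A^2)\ \text{or}\
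|\operatorname{Re}t|>t_0-1\}.
\]
This set is open and connected. For real $\zeta$ and $\lambda$ with $|\zeta|\le\log A$
and $1/(2A^2)\le|\lambda|\le2A^2$, the function $\sigma(\lambda t+\zeta)$ is analytic and
bounded by $2$ on $\Omega$. We use the two-constants theorem
\citep[Section~4.3]{ransford} in the following form. There is $\gamma=\gamma(A)>0$ such
that an analytic function bounded by $1$ on $\Omega$, and by $\epsilon\le1$ on $[-1,1]$,
is bounded by $\epsilon^\gamma$ on the segments
$\mathcal S_\pm=\{\pm t_0+is:0\le s\le2\pi\}$. Hence an analytic function that is
$\lesssim1$ on $\Omega$ and small on $[-1,1]$ is small on $\mathcal S_\pm$.

\emph{Step 4: the rows are parallel.} By \eqref{eq:deriv}, $\Theta_1^T\nabla m_1$ is
symmetric at every $x$. So \eqref{eq:line} shows that $[F_{\Theta_1}](t)$, and hence
$\Phi(t)=[\Gamma e_a](t)$, is small on $[-1,1]$. Lemma~\ref{lem:freeze} at $x=X^\circ$
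gives
\[
\Phi(t)=E\big[\chi\,Q\{\sigma(t+\zeta)\}\big],
\]
where $Q$ and $\zeta$ depend on $X^\circ$, and $|\zeta|\le\log A$ by (C7). By Step~3,
$\Phi$ is small on $\mathcal S_\pm$. The mean value property in the variable $e^t$ shows
that the average of $\Phi$ over $\mathcal S_-$ is $E\{\chi Q(0)\}$. In the variable
$e^{-t}$, it shows that the average over $\mathcal S_+$ is $E\{\chi Q(1)\}$. By
Lemma~\ref{lem:freeze} and \eqref{eq:mass}, $v_a$ is small.

This holds for every $a$. With $\lambda_a=N_{aa}$ and
$N_d=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$, the matrix $\Theta_1-N_d\Theta_0$
is therefore small. The rows of $\Theta_0$ and $\Theta_1$ have lengths in $[1/A,A]$, so
$1/(2A^2)\le|\lambda_a|\le2A^2$.

\emph{Step 5: the scales agree.} Write $\lambda=\lambda_a$. At $X^\circ+tw_a$, the fields
of $P_1$ equal $N_d\Theta_0X^\circ+\lambda te_a$, up to a small multiple of
$1+|X^\circ|$. The vector $N_d\Theta_0X^\circ$ vanishes on $B$, so (C7) for $h_1$ applies
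to it. Together with \eqref{eq:line}, this shows that
\[
\Psi_0(t)=E\{\chi\,\sigma(t+\zeta)\}\quad\text{and}\quad
\Psi_1(t)=E\{\chi\,\sigma(\lambda t+\zeta_1)\}
\]
have a small difference on $[-1,1]$, for some $\zeta_1=\zeta_1(X^\circ)$ with
$|\zeta_1|\le\log A$. Since $\Psi_0(1)-\Psi_0(0)$ is at least a positive constant
depending on $A$, we must have $\lambda>0$. By Step~3, $\Psi_0-\Psi_1$ is small on
$\mathcal S_-$. For real $u$ and $s$,
\[
\operatorname{Im}\sigma(u+is)=\frac{e^u\sin s}{|1+e^{u+is}|^2}.
\]
So the imaginary parts of $\Psi_0(-t_0+is)$ and $\Psi_1(-t_0+is)$ are $\sin s$ and
$\sin\lambda s$ times factors bounded below by a positive constant depending on $A$.
Take $s=\pi/\max(1,\lambda)$. One of the two sines vanishes, so the other,
$\sin\{\pi\min(\lambda,1/\lambda)\}$, is small. As
$\min(\lambda,1/\lambda)\ge1/(2A^2)$, it follows that $\lambda-1$ is small. This holds
for every $a$, so $\Theta_1-\Theta_0$ is small. \qed

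\section{Verification of the Examples}\label{app:examples}
Here $\xi=\Theta_0X$, and $c$ and $C$ are positive constants that depend only on $A$. We
use the standard bound $P(\chi^2_k>5k)\le e^{-k}$.

\paragraph*{Proof of Proposition \ref{prop:examples} (i)}~\\
We first find a set $B_k\ni k$ of at most $A+1$ outcomes with the following property.
Given any possible values of the outcomes outside $B_k$, the vector $e_k$ is in the span
of the differences of the allowed configurations on $B_k$.

For $S$ of the second kind, take $k$ and its neighbors. Setting the neighbors to zero
allows both values of $y_k$. For $S$ of the first kind, take $k$ and any two other
outcomes. If the property failed, some $u^Ty$ with $u_k\ne0$ would be constant on the
allowed points of a three-dimensional cube. Each of its four edges in direction $k$ would
then contain a missing point. Four pairwise nonadjacent points form a parity class, so
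the allowed points would be the other parity class. That class affinely spans $\R^3$,
which is a contradiction.

Given the outcomes outside $B_k$, each allowed configuration has probability at least
$c\exp(-\|\xi_{B_k}\|_1)$, and both values of $y_k$ occur. This proves (C7). The number
of possible sets of allowed configurations is bounded in terms of $A$, so the span
property also gives $\Var(u^TY\mid X)\ge c\exp(-\|\xi_{B_k}\|_1)u_k^2$ for each $k$.
Hence
\[
\lmin\Sigma_0(X)\ge\frac{c}{K\sum_k\exp(\|\xi_{B_k}\|_1)},
\]
and Jensen's inequality gives $E\lmin\Sigma_0(X)\ge cK^{-2}$. \qed

\paragraph*{Proof of Proposition \ref{prop:examples} (ii)}~\\
Condition (C5) follows as above with $B_k=\{k\}$. For (C6), let $\psi_{k\ell}\ge1/A$ and
condition on all other outcomes. The conditional means of $Y_k$ and $Y_\ell$ are
increasing in those outcomes. Increasing functions are nonnegatively correlated when all
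$\psi$ are nonnegative \citep{fkg}, so $\Sigma_0(X)_{k\ell}$ is at least the mean
conditional covariance. In the conditional $2\times2$ table, that covariance is
$p_{01}p_{10}(e^{\psi_{k\ell}}-1)$. It is at least $c$ on the event
$|\xi_k|,|\xi_\ell|\le2A$, which has probability at least $1/2$. This proves (C6).

To bound $\kappa$, let $\xi'$ be an independent copy of $\xi$, and call $k$
\emph{separated} if $\xi_k\ge A+1$ and $\xi_k'\le-A-1$. The probability of $Y_k=1$ given
$Y_1,\dots,Y_{k-1}$ is an average of full conditional probabilities, so it lies between
$\sigma(\xi_k-A)$ and $\sigma(\xi_k+A)$. For separated $k$, the two conditional laws thus
have overlap at most $2\sqrt{\sigma(1)\sigma(-1)}<0.9$. Summing out $y_K,\dots,y_1$ in
turn gives $\omega\le0.9^s$, where $s$ is the number of separated indices.

By (C4), $(\xi,\xi')$ is the sum of a $N(0,A^{-2}I_{2K})$ vector and an independent
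centered Gaussian vector $(u,u')$ with covariance at most $A^2I_{2K}$. Except with
probability $e^{-2K}$, we have $|u|^2+|u'|^2\le10A^2K$, and then at least $K/2$ indices
satisfy $u_k^2+u_k'^2\le20A^2$. Given $(u,u')$, these indices are separated
independently, each with probability at least $c$. Therefore
$\kappa\le e^{-2K}+(1-c/10)^{K/2}$. \qed

\paragraph*{Proof of Proposition \ref{prop:examples} (iii)}~\\
Appending $K'$ fair outcomes leaves $\kappa$ unchanged. Apply Theorem~\ref{thm:delete}
with $\mathcal X=\{x:|x|^2\le5K\}$, $R=3AK$, $M=2^K$, $H=K'\log2$ and
$\varepsilon=e^{-K}$. If $K'\ge C\lambda K$, its last term is at most $n^2e^{-K}$. All
covariate vectors lie in $\mathcal X$ except with probability $ne^{-K}$. The total
variation distance is therefore at most $3n^2\kappa+3n^2e^{-K}$, and part (ii) completes
the proof. \qed

\end{document}
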